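# Asymptotically Exact Memory Capacity of Outlier-Efficient Modern Hopfield Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the memory capacity of the outlier-efficient modern Hopfield model for random spherical patterns, up to a factor $1+o(1)$ in the dimension $d$. Hu et al. (2024a) give an exponential lower bound for this model, and statistical physics gives the exponential rate for its softmax counterpart. Our main result is an explicit formula for the number of patterns that can be stored with a prescribed worst-case basin radius. Optimizing the radius gives a sharp threshold and the exact leading retrieval error. We also locate a transition, at effective inverse temperature $d^2/(4e^2)$, beyond which the closest pair of patterns alone limits capacity. For patterns of norm $\sqrt d$ and $\beta=1$, the capacity is asymptotic to $(2.33\ldots)\,e^{(0.6225\ldots)d}/d$. Notably, $\mathrm{Softmax}_1$ and $\mathrm{Softmax}$ have the same capacity to first order.

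## 1 Introduction

We study how many random patterns the outlier-efficient modern Hopfield model can store. Hu et al. (2024a) introduce this model as the associative memory behind $\mathrm{Softmax}_1$ attention (Miller, 2023). Their capacity theorem (Theorem 3.3) states a lower bound of the form $\sqrt p\,C^{(d-1)/4}$, where $p$ is the failure probability. It comes with no upper bound, so it determines neither the capacity nor the effect of $\mathrm{Softmax}_1$ on it.

For the softmax model, Lucibello and Mézard (2024) derive the exponential rate of the capacity by statistical mechanics. They list rigorous proofs and worst-case queries as open directions. A rate leaves a factor $e^{o(d)}$ undetermined, which is too coarse to compare the two models.

To remove this factor, we separate two causes of failure. In a *collision*, two patterns lie too close together. In *crosstalk*, many distant patterns jointly pull a query toward the origin. We show that each pattern sees at most one close neighbor plus a deterministic field, uniformly over all queries near it. The worst query for this field is a shrunken copy of the pattern, so crosstalk reduces to one scalar inequality.

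**Contributions.** Let $\lambda=\beta m^2$, where $\beta$ is the inverse temperature and $m$ is the pattern norm.

- We find the capacity at a prescribed basin radius up to a factor $1+o(1)$ (Theorem 3.1). The guarantee covers all patterns and all queries in their balls.
- For $\log d\ll\lambda\ll d^2$, we find the unrestricted capacity and the retrieval error, with exact constants (Theorem 3.2). Just below the threshold every pattern is stored. Just above it, no pattern has a nearby fixed point.
- We find the exact asymptotic capacity beyond $\lambda=d^2/(4e^2)$, and determine it within a polynomial factor across the transition (Theorem 3.3).
- We quantify the effect of the no-op state on capacity (Corollary 3.4).

## 2 Outlier-Efficient Hopfield Model

This section fixes the model, the notion of storage, and the functions that appear in our results.

### 2.1 Background

After rescaling by $m$, the patterns $\xi_1,\dots,\xi_M$ are independent and uniform on the unit sphere of $\mathbb R^d$. The energy and retrieval dynamics are

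$$
\mathcal H(x)=\frac{\|x\|^2}{2}-\frac1\lambda\log\Big(K+\sum_{\nu=1}^M e^{\lambda\langle\xi_\nu,x\rangle}\Big),
\qquad
\mathcal T(x)=\frac{\sum_\nu \xi_\nu e^{\lambda\langle\xi_\nu,x\rangle}}{K+\sum_\nu e^{\lambda\langle\xi_\nu,x\rangle}}.
$$

Here $K\ge0$ is the weight of the no-op state. The outlier-efficient model has $K=1$, and the model of Ramsauer et al. (2020) has $K=0$. Hu et al. (2024a) also describe the version with general $K$.

**Notation.** All limits are as $d\to\infty$. The parameters may depend on $d$, and **we assume $\lambda\le d^{O(1)}$ throughout**. We fix $p\in(0,1)$ and put $L_p=\log\frac1{1-p}$. We write $f\sim g$, $f\ll g$ and $f\asymp g$ when $f/g$ tends to $1$, tends to $0$, and stays between positive constants, respectively. Positive constants $c,C$ may change between lines. "Whp" means with probability $1-o(1)$, and $D_{\min}$ is the smallest distance between two patterns.

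### 2.2 Storage and Capacity

**Definition 2.1 (Storage and Capacity).** Let $S_\mu$ be the closed ball of radius $\rho$ about $\xi_\mu$. The patterns are *stored at radius $\rho$* if these balls are disjoint and, for every $\mu$:

1. $\mathcal T(S_\mu)\subseteq S_\mu$;
2. all orbits starting in $S_\mu$ converge to a single fixed point $x_\mu^\star$.

We call $\|x_\mu^\star-\xi_\mu\|$ the *retrieval error*. The patterns are *stored* if they are stored at some radius, which may depend on them. The capacities $M_p(\rho)$ and $M_p$ are the largest $M$ for which these two events, respectively, have probability at least $1-p$.

**Remark 2.1.** Condition 1 is the criterion used in the capacity proof of Hu et al. (2024a). Condition 2 is the definition of Ramsauer et al. (2020). Our lower bounds establish both, and our upper bounds need only disjointness and condition 1. Hu et al. set the radius to $D_{\min}/2$. Two such balls touch, so we allow every smaller radius instead.

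### 2.3 Collisions and Crosstalk

Let $y$ be uniform on the unit sphere, fix a unit vector $u$, and put $z=1-\langle y,u\rangle$. Define

$$
q(D)=\Pr(\|y-u\|\le D),\qquad \phi(\theta)=\mathbb E e^{-\theta z},\qquad \varepsilon(\theta)=-\phi'(\theta)/\phi(\theta).
$$

In terms of Bessel functions, $\phi(\theta)=e^{-\theta}\Gamma(d/2)(2/\theta)^{d/2-1}I_{d/2-1}(\theta)$ and $\varepsilon=1-I_{d/2}/I_{d/2-1}$.

Write $\phi_s=\phi(\lambda(1-s))$ and $\varepsilon_s=\varepsilon(\lambda(1-s))$, and set

$$
g(s)=\phi_s(\varepsilon_s-s),\qquad k(s)=K(1-s)e^{-\lambda(1-s)},\qquad G(s)=Mg(s)+k(s).
$$

At the query $(1-s)\xi_\mu$, the pattern $\xi_\mu$ pulls outward with strength $s$. Each other pattern pulls inward with mean strength $g(s)$, and the no-op state pulls inward with strength $k(s)$.

## 3 Theoretical Analysis

We first treat a prescribed radius, then optimize the radius, and finally compare values of $K$.

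### 3.1 Capacity at a Prescribed Radius

Put $\sigma=\max\{\rho,\ d/(d+\lambda)\}$ and $\omega=\lambda\sigma^2$.

**Assumption 3.1.**

- **(A1)** $d^{-O(1)}\le\rho\le 1/\sqrt2-c$.
- **(A2)** $\omega\gg\log d$.
- **(A3)** $\limsup k(\rho)/\rho<1$.

For fixed $\rho$, (A2) just says $\lambda\gg\log d$. For $K\le1$, (A3) follows from (A1) and (A2). If $\rho\ge1/\sqrt2$, disjointness forces negative inner products, and hence $M\le d+1$.

**Theorem 3.1 (Capacity at a Prescribed Radius).** Under Assumption 3.1,

$$
M_p(\rho)\sim\min\left\{\sqrt{\frac{2L_p}{q(2\rho)}},\ \frac{\rho-k(\rho)}{\max\{g(\rho),0\}}\right\},
$$

where division by zero gives $+\infty$. More precisely, the probability of storage at radius $\rho$ is:

- **(i)** $e^{-M^2q(2\rho)/2}+o(1)$, if $\limsup G(\rho)/\rho<1$;
- **(ii)** $o(1)$, if $\liminf G(\rho)/\rho>1$.

*Proof Sketch.* Distant patterns have tiny individual weights, so their sum concentrates uniformly over queries. Its pull is largest in the radial direction, while a close neighbor matters only in a different direction. Convexity of $G$ then makes every fixed point in the ball attracting. See Appendix C.2 for the proof. ∎

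### 3.2 Sharp Threshold and Retrieval Error

**Theorem 3.2 (Sharp Threshold).** Let $K\le1$ and $\log d\ll\lambda\ll d^2$. Then

$$
M_p\sim M^\star:=\frac{1}{e\,\lambda\,\varepsilon(\lambda)^2\,\phi(\lambda)}.
$$

Put $\rho^\star=1/(\lambda\varepsilon(\lambda))$, and let $W_0$ be the principal branch of the Lambert function.

- **(i)** If $M/M^\star\to\ell\in[0,1)$, then whp the patterns are stored at radius $\rho^\star$, and every retrieval error equals $\big(-W_0(-\ell/e)+o(1)\big)\rho^\star$.
- **(ii)** If $\liminf M/M^\star>1$, then whp no fixed point lies within $D_{\min}/2$ of any pattern.

*Proof Sketch.* With $s=\chi\rho^\star$, the balance $G(s)=s$ becomes $\ell e^{\chi-1}=\chi$. This equation has a solution exactly when $\ell\le1$. See Appendix C.3. ∎

**Remark 3.1.** Equating the weight of a pattern with the total weight of its competitors suggests the threshold $1/\phi(\lambda)$. The true threshold is smaller by the diverging factor $e\lambda\varepsilon(\lambda)^2\asymp\min\{\lambda,d^2/\lambda\}$.

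### 3.3 Low-Temperature Transition

**Theorem 3.3 (Low-Temperature Capacity).** Let $K\le1$.

- **(i)** If $\liminf\lambda/d^2>1/(4e^2)$, then
$$
M_p\sim\sqrt{L_p}\,(8\pi d)^{1/4}\,(\lambda/4)^{(d-1)/4}.
$$
- **(ii)** We always have $M_p\le d^{O(1)}/\phi(\lambda)\le d^{O(1)}e^\lambda$. If $\lambda\gg\log d$, then
$$
\log M_p=\min\Big\{-\log\phi(\lambda),\ \frac{d-1}4\log\frac\lambda4\Big\}+O(\log d).
$$

*Proof Sketch.* Two patterns lose their separate attractors at distance $2/\sqrt\lambda$. Beyond $\lambda=d^2/(4e^2)$, such a pair appears before crosstalk matters. See Appendix C.4. ∎

**Remark 3.2.** Since $L_p\approx p$ for small $p$, the familiar form $\sqrt p\,C^{(d-1)/4}$ describes the capacity at very low temperature, with base $C=\beta m^2/4$. Part (ii) also shows that exponential capacity requires $\beta m^2=\Omega(d)$.

### 3.4 Effect of the No-Op State

**Corollary 3.4.** In the regimes of Theorems 3.1, 3.2 and 3.3(i), the ratio of the capacities for $K=1$ and $K=0$ tends to $1$.

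*Proof.* The formulas depend on $K$ only through the factor $1-k(\rho)/\rho$ in Theorem 3.1. For $K\le1$, this factor tends to $1$. ∎

**Remark 3.3.** A larger $K$ can only lower the formula in Theorem 3.1. The inequality $M\ge M_{\rm original}$ of Hu et al. (2024a) compares two lower bounds. It rests on an error estimate proportional to $M-1$ (their Appendix C.3). That estimate omits the inward pull of the no-op state, which is present even for $M=1$.

## 4 Case Studies

We evaluate the formulas analytically in two standard scalings, with $K\le1$.

**Fixed Temperature.** Let $m=\sqrt d$ and fix $\beta$. Put

$$
t=\frac{2\beta}{1+\sqrt{1+4\beta^2}},\qquad A(\beta)=\beta(1-t)-\tfrac12\log(1-t^2).
$$

Laplace's method gives $\phi(\beta d)\sim e^{-A(\beta)d}/\sqrt{1-t^4}$ and $\varepsilon(\beta d)\to1-t$. Hence

$$
M_p\sim\frac{\sqrt{1-t^4}}{e\beta(1-t)^2}\cdot\frac{e^{A(\beta)d}}{d}.
$$

The rate $A(\beta)$ is that of Lucibello and Mézard (2024). For $\beta=1$, the results compare as follows.

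| Work | Capacity | Type |
|---|---|---|
| Ramsauer et al. (2020) | $e^{(0.074\ldots+o(1))d}$ | lower bound |
| Hu et al. (2024a) | $e^{(0.122\ldots+o(1))d}$ | lower bound |
| Lucibello and Mézard (2024) | $e^{(0.6225\ldots+o(1))d}$ | rate, by statistical mechanics |
| Theorem 3.2 | $(2.33\ldots+o(1))\,e^{(0.6225\ldots)d}/d$ | matching bounds |

The additive constant $a$ in Lemma C.1 of Hu et al. contains the logarithm of a multiple of $\sqrt p-1$, which is negative. The second row evaluates their formula with $a=0$.

For fixed $\rho\in(0,1/\sqrt2)$, Theorem 3.1 and Lemma C.1(a) give the rate under worst-case queries:

$$
\frac1d\log M_p(\rho)\to\min\Big\{A\big(\beta(1-\rho)\big),\ -\tfrac14\log\big(4\rho^2(1-\rho^2)\big)\Big\}.
$$

**Attention Scaling.** Let $m=\sqrt d$ and $\beta=1/\sqrt d$. Then $\phi(\lambda)\sim e^{-\sqrt d+1/2}$ and $\varepsilon(\lambda)\to1$, so $M_p\sim e^{\sqrt d-3/2}/\sqrt d$.

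## 5 Conclusion and Discussion

We replace the capacity lower bound for the outlier-efficient Hopfield model by asymptotic equalities. They identify the best trade-off between capacity and worst-case basin radius, and they apply equally to the softmax model.

**Limitation and Future Work.** Our results are asymptotic and concern uniform spherical patterns with polynomially bounded $\lambda$. When $\lambda/d^2$ tends to a limit in $(0,1/(4e^2)]$, we determine $M_p$ only within a polynomial factor. When $\lambda=O(\log d)$, we prove only a polynomial upper bound.

---

# Supplementary Material

## A Related Works

**Capacity Bounds.** Krotov and Hopfield (2016) and Demircigil et al. (2017) obtain polynomial and exponential capacity for binary memories. Ramsauer et al. (2020) prove a lower bound for the continuous model from the minimal separation of patterns. Hu et al. (2023, 2024a) adapt that approach to other models. Hu et al. (2024b) study designed patterns through spherical codes, whereas our patterns are random.

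**Statistical Physics.** The closest work is Lucibello and Mézard (2024). We owe to them the split into signal and noise, the rates in both scalings of Section 4, and the observation that overloaded dynamics drift radially. Their basin analysis concerns random queries. Petrova et al. (2026) study thermal retrieval. The preprint arXiv:2612.18354 recovers the same rate and evaluates the constant prefactor of the noise sum, which corresponds to our $\phi$. To our knowledge, the asymptotic equalities in Section 3 and the transition at $d^2/(4e^2)$ are new, also for $K=0$.

**Collisions.** Cai et al. (2013) study extreme angles between random points on spheres. Collision estimates give capacities for zero-temperature kernel memories (Iatropoulos et al., 2022), sparse models (Santos et al., 2024), and memories on manifolds (Balasubramanian and Shi, 2026). The first term in Theorem 3.1 is of this familiar type. The distance $2/\sqrt\lambda$ is the classical bimodality threshold for two equal Gaussians (Behboodian, 1970).

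## B Supplementary Backgrounds

A quantity is *negligible*, written $\mathrm{neg}$, if it is $O(d^{-j})$ for every fixed $j$. All error terms are uniform over patterns and queries. We pass to subsequences freely when splitting into cases.

### B.1 Spherical Integrals

Put $n=d-3$. The density of $z$ on $[0,2]$ is $c_d(z(2-z))^{n/2}$, with $c_d\sim\sqrt{d/2\pi}$. Let $\mathbb E_\theta$ denote expectation under this law tilted by $e^{-\theta z}$. Then $\varepsilon(\theta)=\mathbb E_\theta z$, which decreases from $\varepsilon(0)=1$.

Define $\zeta=\zeta(\theta)\in(0,1]$ and $\alpha$ by

$$
\theta\zeta=n\,\frac{1-\zeta}{2-\zeta},\qquad 
\alpha(\zeta)=\frac{1-\zeta}{2-\zeta}-\frac12\log\big(\zeta(2-\zeta)\big).
$$

As $\theta$ grows, $\zeta$ decreases and $\theta\zeta$ increases. Also $\zeta\asymp d/(d+\theta)$.

**Lemma B.1.** Uniformly in $\theta\ge0$:

- **(a)** $\mathbb E_\theta|z/\zeta-1|^j=O(d^{-j/2})$ for $j=1,2,3$. In particular, $\varepsilon(\theta)\sim\zeta(\theta)$.
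- **(b)** $\phi(\theta)\asymp e^{-(d-1)\alpha(\zeta)}$.
- **(c)** For fixed $\delta>0$, both $\phi(\theta)$ and $\phi((1+\delta)\theta)/\phi(\theta)$ are at most $e^{-c\min\{\theta,d\}}$.

*Proof.* Let $U(z)=\theta z-\frac n2\log(z(2-z))$. Then $U'(\zeta)=0$ and $U(\zeta)=n\alpha(\zeta)$. Moreover, $U''\ge n/(2z^2)$ everywhere, and $U''\le n/z^2$ for $z\le1$.

Thus $U(t\zeta)-U(\zeta)$ is at least $\frac n2(t-1-\log t)$, and is at most $2n(1-t)^2$ for $t\in[\frac12,1]$. It follows that $\int e^{-U}\asymp\zeta e^{-n\alpha(\zeta)}/\sqrt d$. Since $\zeta\asymp e^{-2\alpha(\zeta)}$, this gives (b).

It also follows that the tilted density of $z/\zeta$ is at most $C\sqrt d\,(te^{1-t})^{n/2}$, which gives (a). For (c), integrate $-(\log\phi)'=\varepsilon\asymp d/(d+\theta)$. ∎

### B.2 Close Pairs

Put $\kappa(D)=D^2(1-D^2/4)$.

**Lemma B.2.**

- **(a)** For $D\le2$, we have $q(D)\ge cd^{-1/2}\kappa(D)^{(d-1)/2}$. Uniformly for $D\le\sqrt2-c$,
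$$
q(D)\sim\frac{\kappa(D)^{(d-1)/2}}{\sqrt{2\pi d}\,(1-D^2/2)}.
$$
- **(b)** For $t\ge1$, we have $q(tD)\le t^{d-1}q(D)$. Hence $q((1\pm d^{-2})D)\sim q(D)$.
- **(c)** If $D\le\sqrt2-c$ or $M^2q(D)\to\infty$, then $\Pr(D_{\min}>D)=e^{-M^2q(D)/2}+o(1)$.

*Proof.* For $D\le\sqrt2$, the substitution $v=z(2-z)$ gives

$$
q(D)=\frac{c_d}2\int_0^{\kappa(D)}v^{n/2}(1-v)^{-1/2}\,dv.
$$

For larger $D$, we have $q(D)\ge\frac12$. This proves (a). Rescaling $z$ by $t^2$ proves (b).

For (c), the events $\{\|\xi_\mu-\xi_\nu\|\le D\}$ are pairwise independent by rotational invariance. If $M^2q\to\infty$, apply Chebyshev's inequality.

If $M^2q=O(1)$, we use Theorem 1 of Arratia et al. (1989). Suppose that each event in a finite family is independent of all events outside a given neighborhood, and let $X$ count the events that occur. Then $|\Pr(X=0)-e^{-\mathbb EX}|\le b_1+b_2$. Here $b_1$ sums products of probabilities over neighboring events, including each event with itself, and $b_2$ sums joint probabilities over distinct neighbors. Taking pairs that share an index as neighbors gives $b_1+b_2=O(M^3q^2)=o(1)$. ∎

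### B.3 Concentration and Convergence

**Lemma B.3.** Let $y_1,\dots,y_N$ be independent and uniform on the sphere, with $N\le M$. Let the functions $f_\iota$ be indexed by a subset of the ball of radius $3$ in $\mathbb R^{2d}$. Suppose that $|f_\iota|\le4\tau$ for some $\tau\in(0,1]$, and that $\iota\mapsto f_\iota(y)$ is $d^{O(1)}$-Lipschitz. With probability at least $1-1/(dM)$, for all $\iota$ and all $\gamma\in(0,1]$,

$$
\Big|\sum_i f_\iota(y_i)-N\mathbb Ef_\iota\Big|\le\gamma M\,\mathbb E|f_\iota|+C\gamma^{-1}\tau d\log(dM/\tau).
$$

*Proof.* Take a net of mesh $\tau/(Md^{O(1)})$. The logarithm of its size is $O(d\log(dM/\tau))$. Since $\operatorname{Var}f_\iota\le4\tau\mathbb E|f_\iota|$, Bernstein's inequality and a union bound give deviations of at most $C\sqrt{M\tau L\,\mathbb E|f_\iota|}+C\tau L$ on the net, where $L=d\log(dM/\tau)$. Apply the arithmetic–geometric mean inequality. Moving off the net changes each side by $O(\tau)$. ∎

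**Lemma B.4.** Let $S$ be a closed ball with $\mathcal T(S)\subseteq S$. If $\|\nabla\mathcal T(x)\|<1$ at every fixed point $x\in S$, then all orbits in $S$ converge to a single fixed point.

*Proof.* The map $\mathcal T$ is the gradient of the convex function $\|x\|^2/2-\mathcal H(x)$. As in Yuille and Rangarajan (2003), convexity gives

$$
\mathcal H(\mathcal Tx)\le\mathcal H(x)-\tfrac12\|\mathcal Tx-x\|^2.
$$

So every orbit in $S$ accumulates at a fixed point. That point is attracting, so the orbit converges to it. The basins are disjoint, relatively open, and cover the connected set $S$. Hence there is only one. ∎

## C Proofs of Main Text

### C.1 Mean-Field Estimates

Write $\zeta_s=\zeta(\lambda(1-s))$. Let $\rho_1$ be the largest $s\le3/4$ with $\zeta_s\ge1.1s$. For $0<s\le3/4$, this inequality is equivalent to

$$
\frac\lambda n\le\frac{1-1.1s}{1-s}\cdot\frac1{1.1s(2-1.1s)}.
$$

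Both factors decrease in $s$, so the inequality holds on all of $[0,\rho_1]$. By Lemma B.1(a),

$$
\varepsilon_a-a\asymp\varepsilon_a\asymp\zeta_0\qquad\text{for }|a|\le\rho_1. \tag{C.1}
$$

**Lemma C.1 (Comparing the Two Scales).**

- **(a)** If $\rho\le3/4$ and $\zeta(\theta)\le1.1\rho$, then $\phi(\theta)\le e^{-cd}\sqrt{q(2\rho)}$.
- **(b)** If $M\phi_0\le d^{O(1)}$, then $M^2q(\zeta_0/3)\to0$.
- **(c)** If $M\ge9$ and $M\phi_0\ge d^{-O(1)}$, then $D_{\min}\le2\rho_1$ whp.

*Proof.* (a) By monotonicity, assume $\zeta(\theta)=1.1\rho$. Since $4(1-\rho^2)\ge(2-\rho)^2$ for $\rho\le4/5$,

$$
4\alpha(1.1\rho)+\log\kappa(2\rho)
=\frac{4(1-1.1\rho)}{2-1.1\rho}+\log\frac{4(1-\rho^2)}{1.21(2-1.1\rho)^2}
\ge0.59-\log1.21>0.39.
$$

Now apply Lemmas B.1(b) and B.2(a).

(b) The same lemmas give $\phi_0^{-2}\le C(e/\zeta_0)^{d-1}$ and $q(\zeta_0/3)\le C(\zeta_0/3)^{d-1}$. Their product decays exponentially.

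(c) Expanding $\|\sum_\nu\xi_\nu\|^2\ge0$ gives $D_{\min}^2\le2M/(M-1)\le9/4$. This settles the case $\rho_1=3/4$. Otherwise $\zeta_0\le\zeta_{\rho_1}=1.1\rho_1$, so (a) gives $M^2q(2\rho_1)\to\infty$. Apply Lemma B.2(c). ∎

Fix a pattern $\xi=\xi_\mu$ and a query $x=\xi+h$. Put

$$
s=\|h\|,\qquad \psi=s+\langle h,\xi\rangle\ge0,\qquad w=e^{\lambda\langle y-\xi,x\rangle},\qquad w_\nu=e^{\lambda\langle\xi_\nu-\xi,x\rangle}.
$$

Expectations are over $y$. Note that $\psi=0$ exactly when $x=(1-s)\xi$.

**Lemma C.2 (The Worst Query Is Radial).** For $s\le\rho_1$:

- **(a)** $\mathbb Ew\le\phi_s$ and $\mathbb Ew^{1.05}\le\phi_se^{-c\min\{\lambda,d\}}$.

If also $\lambda\zeta_0^2\to\infty$, then:

- **(b)** $\|\mathbb E[w(y-\xi)]\|-s\,\mathbb Ew\le g(s)e^{-c\lambda\zeta_0\psi}$.
- **(c)** $\mathbb E[w\langle y-\xi,v\rangle^2]\le(1+o(1))\phi_s\varepsilon_s^2$ for all unit vectors $v$.
- **(d)** $g'(s)\sim\lambda\varepsilon_sg(s)$ and $g''(s)>0$.

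*Proof.* Put $\hat x=x/\|x\|$, $a=1-\|x\|\in[-s,s]$ and $\Delta=s-a$. We have $\|x\|-\langle\xi,x\rangle=(s^2-a^2)/2$. Therefore $\psi=\Delta(1-\frac{s+a}2)\le\Delta$, and

$$
\mathbb Ew=e^{\lambda(s^2-a^2)/2}\phi_a. \tag{C.2}
$$

This identity holds for every $x\ne0$. The logarithmic derivative of its right side in $a$ is $\lambda(\varepsilon_a-a)$. So (C.1) gives

$$
\mathbb Ew\le\phi_se^{-c\lambda\zeta_0\Delta}. \tag{C.3}
$$

If we replace $\lambda$ by $1.05\lambda$, the derivative stays nonnegative, because $\zeta(1.05\theta)\ge\zeta(\theta)/1.05$. Thus $\mathbb Ew^{1.05}\le\phi(1.05\lambda(1-s))$. Lemma B.1(c) completes (a).

Under the law tilted by $w$, the mean of $y-\xi$ is $b=(1-\varepsilon_a)\hat x-\xi$. Using $\|x\|\ge1/4$,

$$
\|b\|^2=\varepsilon_a^2+(1-\varepsilon_a)\frac{s^2-a^2}{\|x\|}\le\varepsilon_s^2+8s\Delta\le(\varepsilon_s+4\Delta)^2.
$$

By (C.1) and (C.3), the left side of (b) is at most $g(s)(1+C\Delta/\zeta_0)e^{-c\lambda\zeta_0\Delta}$. The exponential absorbs the middle factor, since $\lambda\zeta_0^2\to\infty$. This proves (b).

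The tilted covariance of $y$ has eigenvalue $O(\zeta_0^2/d)$ along $\hat x$, by Lemma B.1(a). By symmetry, its other eigenvalues equal $\mathbb E_{\lambda\|x\|}[z(2-z)]/(d-1)=O(\zeta_0/d)$. All are $o(\zeta_0^2)$, since $d\zeta_0\ge\lambda\zeta_0^2\to\infty$. Adding $\|b\|^2$ and using (C.3) as before proves (c).

Finally, differentiating $g(s)=\mathbb E[(z-s)e^{-\lambda(1-s)z}]$ gives, with $\theta=\lambda(1-s)$,

$$
g'=\phi_s\,\mathbb E_\theta[\lambda z(z-s)-1],\qquad g''=\phi_s\,\mathbb E_\theta[\lambda^2z^2(z-s)-2\lambda z].
$$

Lemma B.1(a), (C.1) and $\lambda\zeta_0^2\to\infty$ give (d). ∎

**Lemma C.3 (One Neighbor and a Mean Field).** Suppose that

$$
\lambda\gg\log d,\qquad c\max\{\zeta_0,\lambda^{-1/2}\}\le D_0\le\sqrt2-c,\qquad M^2q(D_0)=O(1).
$$

Define $D_1<\sqrt2$ by $\kappa(D_1)=\kappa(D_0)^{4/5}$. Call two patterns *neighbors* if their distance is at most $D_1$, and *far* otherwise. There is a negligible $\tau$, with $\log(1/\tau)\ll\min\{\lambda D_1^2,d\}$, such that whp:

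- **(a)** $D_{\min}>D_0/2$, and each pattern has at most one neighbor.
- **(b)** With $\tilde w=\min\{w,\tau\}$, for all $\mu$, all queries with $s\le D_0/2$, all unit $v$, and $j=0,1,2$,
$$
\Big|\sum_{\nu\ \rm far}w_\nu\langle\xi_\nu-\xi,v\rangle^j-(M-1)\mathbb E[\tilde w\langle y-\xi,v\rangle^j]\Big|\le\mathrm{neg}\cdot(1+M\mathbb E\tilde w).
$$

*Proof.* We have $D_1\ge(1+c)D_0$ and $D_1\asymp D_0^{4/5}$. If $\lambda\le d$, then $D_1\ge c$. If $\lambda>d$, then $\lambda D_1^2\ge c\lambda^{1/5}$. In both cases $\lambda D_1^2\gg\log d$. So we may take

$$
\log(1/\tau)=\big(\log d\cdot\min\{\lambda D_1^2,d\}\big)^{1/2}.
$$

Lemma B.2(a) gives $M^2q(D_0/2)\to0$ and

$$
M^3q(D_1)^2\le C\,q(D_1)^2q(D_0)^{-3/2}\le d^{O(1)}\kappa(D_0)^{(d-1)/20}\to0.
$$

Union bounds prove (a).

A far pattern at distance $D$ has $w_\nu\le e^{-\lambda D(D-2s)/2}\le e^{-c\lambda D_1^2}\le\tau$. Hence the sum in (b) differs by at most $4\tau$ from the sum of the truncated terms over all $\nu\ne\mu$. Condition on $\xi_\mu$ and apply Lemma B.3 with index $(x,v)$ and $\gamma=\sqrt\tau$, noting that $\log M=O(d\log d)$. A union bound over $\mu$ finishes the proof. ∎

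### C.2 Theorem 3.1

We prove storage under a slightly wider hypothesis, which Theorem 3.2 also needs.

**Lemma C.4 (Storage).** Assume (A1), (A3), $\limsup G(\rho)/\rho<1$ and $M^2q(2\rho)=O(1)$. Assume also either (A2) or

$$
\lambda\gg\log d,\qquad\omega\to\infty,\qquad\rho\asymp\sigma/\omega. \tag{A2$'$}
$$

Outside an event of probability $o(1)$, the condition $D_{\min}>2\rho(1+d^{-2})$ implies storage at radius $\rho$. If $\rho\le\rho_1$, it also implies that every retrieval error $s$ satisfies $s\le G(s)+o(\rho)$.

*Proof.* If $\rho\le\rho_1$, then $\sigma\asymp\zeta_0$, and for $0\le s\le\rho$,

$$
M\phi_s\le M\phi_\rho\le\rho/(\varepsilon_\rho-\rho)=O(1). \tag{C.4}
$$

Take $D_0=\max\{2\rho,\zeta_0/3\}\asymp\sigma$. If $D_0>2\rho$, then $\rho\le\rho_1$, so Lemma C.1(b) applies. In either case $M^2q(D_0)=O(1)$, and we work on the event of Lemma C.3.

Represent the no-op state by $\xi_0=0$ and $w_0=Ke^{-\lambda\langle\xi,x\rangle}$. For an index set $J$ not containing $\mu$, define

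$$
P_J=\Big\|\sum_{\nu\in J}w_\nu(\xi_\nu-\xi)\Big\|-s\sum_{\nu\in J}w_\nu .
$$

This is subadditive over disjoint sets. Let $P$ be its value on all $\nu\ne\mu$, including $\nu=0$, and let $\Sigma=\sum_{\nu\ne\mu}w_\nu$. Then

$$
\|\mathcal T(x)-\xi\|=\frac{P+s\Sigma}{1+\Sigma}.
$$

So $P\le\rho$ on $S_\mu$ implies invariance, and $P=s$ at every fixed point.

As in Ramsauer et al. (2020), $\nabla\mathcal T$ is $\lambda$ times the covariance of the $\xi_\nu$ under the attention weights. Bounding the covariance by the second moment about $\xi$ gives

$$
\|\nabla\mathcal T(x)\|\le\sup_{\|v\|=1}\lambda\sum_{\nu\ne\mu}w_\nu\langle\xi_\nu-\xi,v\rangle^2. \tag{C.5}
$$

*Step 1: the bulk.* Let $B$ consist of the no-op state and the far patterns. Put $\bar G=G$ if $\rho\le\rho_1$, and $\bar G=k$ otherwise. By Lemma C.2(d) and differentiation of $k$, the function $\bar G$ is convex on $[0,\rho]$ and satisfies $\bar G'\ge c\lambda\sigma\bar G\ge0$. Also $\bar G(\rho)\le(1-2\eta)\rho$ for a constant $\eta>0$. We claim that

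$$
P_B\le\bar G(s)e^{-c\lambda\sigma\psi}+\mathrm{neg}, \tag{C.6}
$$

and that, when $s=o(\sigma)$,

$$
\lambda\sum_{\nu\in B}w_\nu\langle\xi_\nu-\xi,v\rangle^2\le(1+o(1))\bar G'(s)+\mathrm{neg}. \tag{C.7}
$$

The no-op state has $P_{\{0\}}=k(s)e^{-\lambda\psi}$. It also has $\lambda w_0\le(1+o(1))k'(s)$ when $s=o(1)$. It remains to treat the far patterns.

If $\rho\le\rho_1$, then (C.4) and Lemma C.2(a) give $M\mathbb Ew=O(1)$ and

$$
M\mathbb E(w-\tilde w)\le\tau^{-0.05}M\mathbb Ew^{1.05}=\mathrm{neg}.
$$

So we may replace $\tilde w$ by $w$ in Lemma C.3(b). Both claims then follow from Lemma C.2(b)–(d).

If $\rho>\rho_1$, choose $\lambda'<\lambda$ with $\zeta(\lambda'(1-\rho))=1.1\rho$. Lemma C.2(a) at inverse temperature $\lambda'$ and Lemma C.1(a) give

$$
M\mathbb E\tilde w\le M\mathbb Ew^{\lambda'/\lambda}\le M\phi(\lambda'(1-\rho))\le Ce^{-cd}.
$$

The far patterns then contribute negligibly, and both claims follow.

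*Step 2: the neighbor.* If $\xi$ has a neighbor, write it as $\xi+Du$ with $\|u\|=1$. Then $c\sigma\le D\le\sqrt2$ and $\langle u,\xi\rangle=-D/2$. Its weight is $w_*=e^{-\lambda D^2/2+\lambda D\langle h,u\rangle}$, and it adds at most $P_*=w_*(D-s)$ to $P$.

*Case A: there is no neighbor, or $\langle h,u\rangle\le0.49D$.* Then $w_*\le e^{-\lambda D^2/100}$. Under either (A2) or (A2′), this gives $P_*\le C\sigma e^{-c\omega}=o(\rho)$ and $\lambda D^2w_*=o(1)$. Hence

$$
P\le\bar G(s)+o(\rho)<\rho. \tag{C.8}
$$

*Case B: $\langle h,u\rangle>0.49D$.* Then $s\asymp\rho\asymp\sigma$, so (A2′) fails and (A2) holds. Since $\langle h,u\rangle\ge0.98s$, the component of $h$ orthogonal to $u$ has norm at most $0.2s$. Therefore $-\langle h,\xi\rangle\le(0.71+0.2)s$, so $\psi\ge0.09s$. By (C.6) and (A2), $P_B\le\mathrm{neg}$.

Using $(D-s)/s\le e^{(D-2s)/s}$, $D-2s\ge2\rho d^{-2}$ and $\lambda\rho^2\to\infty$, we get

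$$
P_*\le s\exp\big(-(D-2s)(\lambda D/2-1/s)\big)\le s\,e^{-d^{-2}}.
$$

Thus $P<s$ in Case B. Together, the two cases prove invariance.

*Step 3: the fixed points.* A fixed point has $P=s$, so it falls in Case A. By (C.8), $s\le\bar G(s)+o(\rho)<\rho$. Convexity gives

$$
\bar G'(s)\le\frac{\bar G(\rho)-\bar G(s)}{\rho-s}\le\frac{(1-\eta)\rho-s}{\rho-s}\le1-\eta.
$$

Hence $\bar G(s)\le C/(\lambda\sigma)=C\sigma/\omega$, and so $s=o(\sigma)$. Now (C.5), (C.7) and $\lambda D^2w_*=o(1)$ give $\|\nabla\mathcal T(x)\|\le1-\eta+o(1)$. Lemma B.4 completes the proof. ∎

For the converse, consider $x$ with $a=1-\|x\|\in[0,\rho_1]$. Put $\hat x=x/\|x\|$, $\theta=\lambda(1-a)$ and $z_\nu=1-\langle\xi_\nu,\hat x\rangle$. Clearing the denominator of $\mathcal T$ shows that $\|x\|-\langle\mathcal T(x),\hat x\rangle$ has the same sign as

$$
Q(x)=k(a)+\sum_{\nu=1}^M(z_\nu-a)e^{-\theta z_\nu}.
$$

**Lemma C.5 (Inward Drift).** There is a constant $C_0$ such that the following hold whp, simultaneously for all such $x$.

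- **(a)** If $M\phi_0\ge d^{C_0}$, then $Q(x)>0$.
- **(b)** If $M\phi_0\le d^{C_0}$, $\lambda\gg\log d$ and $\lambda\zeta_0^2\to\infty$, then
$$
Q(x)\ge(1-o(1))G(a)-(1+o(1))a-\mathrm{neg}.
$$

*Proof.* Each summand has mean $g(a)\ge c\zeta_0\phi_a$. Its absolute value is at most $2$ and has mean at most $2\phi_a$.

(a) Apply Lemma B.3 with $\tau=1$ and $\gamma$ a small multiple of $\zeta_0$. This gives

$$
Q(x)\ge c\zeta_0M\phi_0-C\zeta_0^{-1}d\log(dM).
$$

We have $\zeta_0\ge d^{-O(1)}$ and $\log M=\log(M\phi_0)+O(d\log d)$. So the right side is positive for large $C_0$.

(b) By Lemma C.1(b), Lemma C.3 applies with $D_0=\zeta_0/3$. Split each weight $t_\nu=e^{-\theta z_\nu}$ as $\min\{t_\nu,\tau\}+(t_\nu-\tau)_+$. Lemma B.1(c) gives

$$
\mathbb E(t_\nu-\tau)_+\le\phi(2\theta)/\tau\le\mathrm{neg}\cdot\phi_a.
$$

By Lemma B.3 with $\gamma=\sqrt\tau$, the truncated parts therefore contribute at least $(1-o(1))Mg(a)-\mathrm{neg}$ to $Q$.

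Since $t_\nu=e^{-\theta\|\xi_\nu-\hat x\|^2/2}$, the inequality $t_\nu>\tau$ forces $\|\xi_\nu-\hat x\|\le D_1/2$. By Lemma C.3(a), at most two patterns satisfy this, and at most one lies within $D_0/4$ of $\hat x$. As $z_\nu-a\ge-a$, the remaining parts contribute at least $-a(1+e^{-c\lambda\zeta_0^2})$. ∎

*Proof of Theorem 3.1.* Storage requires $D_{\min}>2\rho$. By Lemma B.2(c), its probability is always at most $e^{-M^2q(2\rho)/2}+o(1)$. So we may assume $M^2q(2\rho)=O(1)$. Part (i) then follows from Lemma C.4 and Lemma B.2(b), (c).

For (ii), suppose first that $\rho>\rho_1$. Lemma C.1(a) gives $Mg(\rho)\le M\phi_\rho=o(\rho)$. Together with (A3), this contradicts $\liminf G(\rho)/\rho>1$. Hence $\rho\le\rho_1$ and $\sigma\asymp\zeta_0$. Lemma C.5 gives $Q(x)>0$ at $x=(1-\rho)\xi_\mu$. Thus $\langle\mathcal T(x),\xi_\mu\rangle<1-\rho$, so $\mathcal T(x)\notin S_\mu$.

Let $M^\circ$ be the minimum in the theorem. It tends to infinity by Lemmas B.1(c) and B.2(a). Fix $\eta\in(0,1)$. For $M=\lfloor(1-\eta)M^\circ\rfloor$, part (i) gives probability at least $(1-p)^{(1-\eta)^2}-o(1)>1-p$. For any sequence $M\ge(1+\eta)M^\circ$, either the collision bound or part (ii) gives probability eventually below $1-p$. ∎

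### C.3 Theorem 3.2

*Proof.* Take $\rho=\rho^\star$. Then $\sigma\asymp\zeta_0$ and $\omega\asymp\min\{\lambda,d^2/\lambda\}\to\infty$. So (A1), (A2′) and (A3) hold, and $\rho^\star\le\rho_1$. We use the identity

$$
\phi_s=\phi_0\exp\Big(\lambda\int_0^s\varepsilon_a\,da\Big).
$$

(i) For $a\le\rho^\star$, we have $\varepsilon_a\sim\varepsilon_0$ and $a\ll\varepsilon_0$, and $k(a)$ is negligible. Hence, uniformly for $\chi\in[0,1]$,

$$
G(\chi\rho^\star)/\rho^\star=\ell e^{\chi-1}+o(1).
$$

Since $M\phi_0=O(1)$ and $2\rho^\star\le\zeta_0/3$, Lemma C.1(b) gives $M^2q(2\rho^\star)\to0$. Lemma C.4 now gives storage whp.

Write $\|x_\mu^\star-\xi_\mu\|=\chi\rho^\star$ and $1-\|x_\mu^\star\|=\chi'\rho^\star$. Every fixed point has norm at most $1$, so $0\le\chi'\le\chi\le1$. Lemma C.4 gives $\chi e^{-\chi}\le\ell/e+o(1)$. Lemma C.5(b) and $Q(x_\mu^\star)=0$ give $\chi'e^{-\chi'}\ge\ell/e-o(1)$. The function $te^{-t}$ is strictly increasing on $[0,1]$, so $\chi\to-W_0(-\ell/e)$.

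(ii) For $a=\chi\rho^\star\in[0,\rho_1]$, we have $\phi_a\ge\phi_0e^\chi$. Therefore

$$
M^\star g(a)\ge\rho^\star e^{\chi-1}\,\frac{\varepsilon_a-a}{\varepsilon_0}.
$$

If $\chi\le\sqrt\omega$, the last factor is at least $1-o(1)$, and $e^{\chi-1}\ge\chi$. If $\chi>\sqrt\omega$, that factor is at least $c$, and $ce^{\chi-1}\ge\chi$. In both cases,

$$
M^\star g(a)\ge\max\{(1-o(1))a,\ c\rho^\star\}.
$$

By Lemma C.5, whp $Q(x)>0$ whenever $1-\rho_1\le\|x\|\le1$. So no fixed point lies within $\rho_1$ of a pattern. Since $M^\star\to\infty$ and $M^\star\phi_0\ge d^{-O(1)}$, Lemma C.1(c) gives $D_{\min}/2\le\rho_1$ whp.

Parts (i) and (ii) imply $M_p\sim M^\star$. ∎

### C.4 Theorem 3.3

**Lemma C.6 (Merging of a Close Pair).** Let $\lambda\ge cd^2$ and $K\le1$. Put $\rho=\lambda^{-1/2}$ and $q=q(2\rho)$.

- **(a)** If $M^2q=O(1)$ and $M\phi_0$ is negligible, then the patterns are stored with probability at least $e^{-M^2q/2}-o(1)$.
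- **(b)** If $M\phi_0\le d^{O(1)}$, $N\le M$ and $N^2q=O(1)$, then they are stored with probability at most $e^{-N^2q/2}+o(1)$.

*Proof.* For two patterns $\xi,\xi'$, write $\xi-\xi'=2b\rho u$ with $\|u\|=1$, and put $x_0=(\xi+\xi')/2$. Note that $x_0\perp u$.

(a) Apply Lemma C.3 with $D_0=2\rho$. By Lemma B.2, it suffices to prove storage at radius $\rho$ when $D_{\min}>2\rho(1+d^{-2})$. On $S_\mu$, identity (C.2) gives

$$
\mathbb Ew\le e^{1/2}\phi_\rho\le e^{1/2+C\lambda\zeta_0\rho}\phi_0=O(\phi_0).
$$

So the far patterns and the no-op state have negligible total weight. Deleting them changes $\mathcal T$ and $\nabla\mathcal T$ negligibly. If $\xi=\xi_\mu$ has no neighbor, the remaining map is the constant $\xi$, and Lemma B.4 applies.

If $\xi$ has the neighbor $\xi'$, the remaining map is

$$
\mathcal T_2(x)=x_0+\rho b\tanh(bt)\,u,\qquad t=\langle x,u\rangle/\rho\ge b-1\ge d^{-2}.
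$$

Invariance follows from

$$
\frac{\|\mathcal T_2(x)-\xi\|}{\rho}=\frac{2b}{1+e^{2bt}}\le\frac b{b+(b-1)^2}\le1-cd^{-4}.
$$

At a fixed point of $\mathcal T$, we have $b\tanh(bt)\le t+\mathrm{neg}$. Therefore

$$
\|\nabla\mathcal T_2\|=\frac{b^2}{\cosh^2(bt)}=\frac{b\tanh(bt)}t\cdot\frac{2bt}{\sinh(2bt)}\le\frac{1+\mathrm{neg}}{1+(2bt)^2/6}\le1-cd^{-4}.
$$

Both margins exceed the negligible errors, so Lemma B.4 applies.

(b) Condition on a pair with $b\le1-d^{-2}$. Put $x(t)=x_0+t\rho u$ and

$$
F(t)=e^{-\lambda\mathcal H(x(t))-\lambda/2}=\sum_{\nu=1}^M e^{-\lambda\|x(t)-\xi_\nu\|^2/2}+Ke^{-\lambda(1+\|x(t)\|^2)/2}.
$$

The derivative $F'(t)$ has the sign of $\langle\mathcal T(x(t))-x(t),u\rangle$. Suppose the patterns are stored at a radius $r$, so that $r<b\rho$. Put $t_0=b-r/\rho\in(0,b)$. Invariance at the boundary points $x(\pm t_0)$ gives $F'(t_0)\ge0\ge F'(-t_0)$, and hence

$$
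\frac{F'(t_0)-F'(-t_0)}{2t_0}\ge0. \tag{C.9}
$$

We bound three contributions to this quotient, uniformly in $t_0$.

*The pair.* It contributes $F_2(t)=2e^{-(t^2+b^2)/2}\cosh(bt)$ to $F$. We have $F_2'=F_2\,(b\tanh(bt)-t)$, and $F_2\ge2/e$ on $[-b,b]$. So its quotient is at most $-(2/e)(1-b^2)\le-(2/e)d^{-2}$.

*The no-op state and the means.* On $[-b,b]$, the quantity $a=1-\|x(t)\|$ lies in $[0,1/\lambda]$ and decreases with $|t|$. Each other pattern contributes $e^{-\lambda a^2/2}\phi_a$ to $F$ in expectation. This increases with $a$, because $\varepsilon_a\ge cd/\lambda>a$. Thus these means and the no-op term are even in $t$ and nonincreasing in $|t|$. Their quotients are nonpositive.

*The fluctuations.* Let $Z$ be the centered sum over the other $M-2$ patterns. Its quotient is at most

$$
\sup_{|t|\le1}|Z''|\le\int_{-1}^1\big(|Z''|+|Z'''|\big)\,dt.
$$

For $|t|\le1$, the number $R=\|x(t)-y\|/\rho$ is within $2$ of $\|\xi-y\|/\rho$. So the second and third derivatives of one uncentered summand are bounded by

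$$
C(1+R)^3e^{-R^2/2}\le Ce^{-0.45\lambda\|\xi-y\|^2}.
$$

Hence $Z''$ and $Z'''$ have variance at most $CM\phi(1.8\lambda)\le e^{-cd}$, by Lemma B.1(c). By Markov's inequality, the integral is below $d^{-3}$ with conditional probability $1-o(1)$. In that case (C.9) fails for every $t_0$.

Among the first $N$ patterns, the expected number of pairs with $b\le1-d^{-2}$ is $O(1)$. So whp every such pair rules out storage. By Lemma B.2, there is no such pair with probability $e^{-N^2q/2}+o(1)$. ∎

*Proof of Theorem 3.3.* If $M\phi_0\ge d^{C_0}$, Lemmas C.5(a) and C.1(c) show that whp no fixed point lies within $D_{\min}/2$ of a pattern. Hence $M_p\le d^{C_0}/\phi_0$. Jensen's inequality gives $\phi_0\ge e^{-\lambda}$.

Now let $\lambda\ge cd^2$. By Lemma B.2(a),

$$
M_c:=\sqrt{2L_p/q(2\lambda^{-1/2})}\sim\sqrt{L_p}\,(8\pi d)^{1/4}(\lambda/4)^{(d-1)/4}.
$$

Apply Lemma C.6(b) with $N=\lceil(1+\eta)M_c\rceil$ for each fixed $\eta>0$. Together with the previous bound, this gives $M_p\le(1+o(1))M_c$.

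Since $\zeta_0\sim d/(2\lambda)$, Lemma B.1(b) yields

$$
\log(M_c\phi_0)=\frac{d-1}2\Big(\log\frac d{2e\sqrt\lambda}+o(1)\Big).
$$

Under the hypothesis of (i), $M_c\phi_0$ is therefore negligible. Lemma C.6(a) then gives $M_p\ge(1-o(1))M_c$, proving (i).

For (ii), we may assume either $\lambda\ll d^2$ or $\lambda\ge cd^2$. In the first case, $\lambda\zeta_0^2\to\infty$ gives

$$
1/\phi_0\le C(e/\zeta_0)^{(d-1)/2}\le(\lambda/4)^{(d-1)/4},
$$

and Theorem 3.2 proves the claim.

In the second case, the upper bound is already proved. If the lower bound failed, then $(M_p+1)/\min\{M_c,1/\phi_0\}$ would be negligible along a subsequence. Lemma C.6(a) would show that $M_p+1$ patterns are stored whp, contradicting the definition of $M_p$. ∎
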